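# Covariance Reduction Without Normality: A Dichotomy Given the Sample Mean

Claude

*Autonomous unpublished manuscript*

## Summary

A covariance reduction replaces the sample covariance matrix from each of several populations by that of a few linear combinations. We determine when this loses no information about the population, provided that the sample mean is retained. The populations need only have Lebesgue densities that are linked by overlap. The reduction is sufficient for infinitely many sample sizes if and only if one of two structures is present. Either the log likelihood ratios are quadratic, with second-degree terms in the retained variables only, or the discarded variables follow a normal linear regression on the retained ones, with common slopes and error covariance. The corresponding central subspace therefore exists and is explicit. Under finite fourth moments it can be estimated at the root-$n$ rate. When the sample mean is discarded we give a partial answer: no proper reduction is sufficient for infinitely many sample sizes if the covariance matrices are finite and unequal and the densities decay more slowly than every normal density on a common open cone.

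*Some key words:* Central subspace, Characterization of normality, Covariance reducing model, Exponential tilting, Non-Gaussian subspace, Sufficiency.

## 1. Introduction

Suppose that $X\in\mathbb R^p$, $p\ge2$, has density $f_g$ in population $g=1,\ldots,h$, where $h\geq2$. Let $\bar X_g$ and $S_g$ be the mean and the centred sum of squares matrix of a random sample of size $n>p$ from population $g$. Cook & Forzani (2008) proposed to compare covariance matrices through sufficiency, in contrast to the spectral models of Flury (1987). They sought a matrix $\alpha\in\mathbb R^{p\times d}$ such that

$$\text{the distribution of } S_g\mid \alpha^TS_g\alpha \text{ does not depend on } g. \tag{1}$$

For normal populations with covariance matrices $\Sigma_g$, they showed that (1) holds exactly when $\text{span}(\alpha)$ contains their central mean subspace

$$\mathcal M=\sum_{g}\text{span}(\Sigma_g^{-1}-\Sigma_1^{-1}).$$

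Without normality $\mathcal M$ is still a useful parameter, but its connection with sufficiency is lost. Sections 2·2, 4 and 8 of their paper leave open whether a smallest sufficient subspace then exists, how it is related to $\mathcal M$, and how it could be estimated.

In normal samples $\bar X_g$ and $S_g$ are independent, so (1) is equivalent to the requirement that

$$\text{the distribution of } S_g\mid(\bar X_g,\alpha^TS_g\alpha) \text{ does not depend on } g. \tag{2}$$

Condition (2) says that an analyst who has the sample mean loses nothing on replacing $S_g$ by $\alpha^TS_g\alpha$. For other populations the two conditions can differ. We answer all three questions for (2), for linked populations in the sense of §2·1. The classification needs no smoothness, symmetry, moments or common support. For (1) we give a sufficient condition and settle a large class of heavy-tailed populations, but we do not obtain a full classification.

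The closest earlier results concern sufficiency for the whole sample. The Koopman–Pitman–Darmois theorem shows, under regularity conditions, that a sufficient statistic of fixed dimension forces an exponential family (Koopman, 1936; Barndorff-Nielsen & Pedersen, 1968). Related characterizations of normality are collected by Kagan, Linnik & Rao (1973). Reductions of $X$ itself were derived for normal populations by Cook & Forzani (2009), for elliptical populations by Bura & Forzani (2015), and for exponential families by Bura, Duarte & Forzani (2016). Recent moment-based methods have the same target and use linearity and constant variance conditions (Liu, Zhang & Li, 2026). These results do not decide (2), which asks only that one summary be sufficient for another. The larger summary $(\bar X_g,S_g)$ is usually not sufficient for the sample, and its density has no product form. Indeed, one of the two solutions of (2) allows the likelihood ratios to be arbitrary functions of $\alpha^TX$.

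Section 2 gives the classification and identifies the central subspace. Estimation is treated in §3 and condition (1) in §4. Proofs are in the Appendix.

Throughout, $\alpha$ is a semi-orthogonal basis matrix for a subspace $\mathcal S$ of dimension $d$, $0\le d\le p$, and $(\alpha,\alpha_0)$ is orthogonal. We write $U=\alpha^TX$ and $V=\alpha_0^TX$, with values $u$ and $v$, and $P_{\mathcal S}$ for the orthogonal projection onto $\mathcal S$. Conditions (1) and (2) mean that one version of the conditional distribution serves for every $g$. Identities between densities hold almost everywhere.

## 2. Population results

### 2·1. *Covariance reductions*

Populations $j$ and $k$ *overlap* if $\int\min(f_j,f_k)>0$. The populations are *linked* if any two are joined by a chain of overlapping pairs. Some such condition is needed: if the supports lie in disjoint convex sets, then $\bar X_g$ reveals $g$ and every subspace satisfies (2).

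Consider the following two structures.

**(Q)** There are scalars $a_g$, vectors $c_g$ and symmetric $d\times d$ matrices $H_g$ such that
$$f_g(x)=f_1(x)\exp(a_g+c_g^Tx+u^TH_gu),\qquad g=1,\ldots,h.$$

**(N)** There are vectors $\nu_g$, and matrices $B$ and $\Omega>0$ not depending on $g$, such that
$$V\mid(U,g)\sim N(\nu_g+BU,\Omega),\qquad g=1,\ldots,h.$$

Condition (N) holds vacuously when $d=p$.

THEOREM 1. *Suppose that the populations have Lebesgue densities and are linked. The following statements about $\mathcal S$ are equivalent:*

(i) *condition (2) holds for every $n>p$;*

(ii) *condition (2) holds for infinitely many $n$;*

(iii) *at least one of* (Q) *and* (N) *holds.*

Under (Q) the baseline density is arbitrary, and the populations differ from it as normal populations differ from each other. This is the model of quadratic logistic discrimination (Anderson, 1975), with a constraint on the quadratic terms. Under (N) the distributions of $U$ are arbitrary, and the discarded variables are conditionally normal. The normal covariance reducing model satisfies both conditions.

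There is no intermediate case. One cannot use (Q) for one block of variables and (N) for an independent block, or (Q) in one region of the sample space and (N) in another, unless one of them holds throughout.

For analytic densities one sample size is enough.

PROPOSITION 1. *If the densities are positive and real analytic on $\mathbb R^p$, then (2) for a single $n>p$ implies* (Q) *or* (N).

Theorem 1 also settles two neighbouring formulations. In the first the population locations are unrestricted. In the second the sample mean is reduced too, as in the likelihood acquired directions of Cook & Forzani (2009).

COROLLARY 1. *Under the assumptions of Theorem 1:*

(a) *condition (2) holds for every $n>p$ and all separate translations of the populations if and only if* (N) *holds;*

(b) *$(\alpha^T\bar X_g,\alpha^TS_g\alpha)$ is sufficient for $(\bar X_g,S_g)$ for infinitely many $n$ if and only if* (Q) *holds with every $c_g\in\mathcal S$, or* (N) *holds with equal $\nu_g$.*

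### 2·2. *Central subspaces*

We call $\mathcal S$ a *dimension reduction subspace* if it satisfies (2) for every $n>p$. The *central subspace* $\mathcal C$, if it exists, is the dimension reduction subspace contained in all others.

The vectors $b$ for which there are scalars $\gamma_g$ and a single vector $\lambda$ with

$$b^T\nabla f_g(x)=(\gamma_g-\lambda^Tx)f_g(x),\qquad g=1,\ldots,h, \tag{3}$$

form a subspace. Here the derivative is taken in the sense of distributions. Let $\mathcal N$ be the orthogonal complement of this subspace.

We say that the populations form a *quadratic family* if $f_g(x)=f_1(x)\exp(a_g+c_g^Tx+x^TA_gx)$ for symmetric $p\times p$ matrices $A_g$. These matrices are then unique, and we put $\mathcal Q=\sum_g\text{span}(A_g)$.

PROPOSITION 2. *For linked populations with Lebesgue densities the central subspace exists. If they form a quadratic family, then $\mathcal C=\mathcal Q\subseteq\mathcal N$. Otherwise $\mathcal C=\mathcal N$.*

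### 2·3. *Relationship with the central mean subspace*

Let $\mathcal N_g$ be defined like $\mathcal N$, with (3) imposed on population $g$ alone. It is the smallest subspace for which $V\mid U$ is a homoscedastic normal linear regression in that population. This is the non-Gaussian subspace of Blanchard et al. (2006), whose uniqueness was studied by Theis, Kawanabe & Müller (2011).

PROPOSITION 3. *Suppose that the populations have Lebesgue densities and finite second moments, are linked, and do not form a quadratic family. Then*

$$\mathcal C=\mathcal M+\mathcal N_1+\cdots+\mathcal N_h .$$

Outside quadratic families, therefore, a sufficient reduction must keep every non-normal direction. This includes directions that are independent of the others and have the same distribution in all populations.

For example, Cook & Forzani (2008) simulated from $X=\varepsilon+\sigma_g\epsilon\,(0,\ldots,0,1)^T$, with distinct $\sigma_g>0$ and independent identically distributed errors. Here $\dim(\mathcal M)=1$. With uniform errors the supports differ. With $t$ errors the log likelihood ratios are nonconstant and grow at most logarithmically. In neither case is the family quadratic. Integrating (3) over all coordinates but the $i$th shows that $b_i\ne0$ would force $X_i$ to be normal. Hence $\mathcal C=\mathbb R^p$.

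In a quadratic family the inclusion can be reversed. Let $f_1$ be a spherical $t$ density with finite variance, and let $f_2(x)\propto f_1(x)\exp(-x_1^2)$. Then $\mathcal C$ is the first coordinate axis. Both covariance matrices are diagonal. The tilt lowers the first variance, and it lowers the others because it downweights large values of the scale in the normal mixture representation of $f_1$. Thus $\mathcal M=\mathbb R^p$.

## 3. Estimation of $\mathcal C$

In this section $(G_i,X_i)$, $i=1,\ldots,n$, are independent copies of a population label and an observation, and each label has positive probability. Let $\widehat\Sigma$ be the pooled within-population covariance matrix, $\phi$ the standard normal density on $\mathbb R^p$, and $\iota=\sqrt{-1}$. We construct one matrix for each case of Proposition 2 and let the data choose between them.

The first matrix uses the Stein identity on which the method of Blanchard et al. (2006) is based, but with pooled standardization. Put $Z_i=\widehat\Sigma^{-1/2}(X_i-\bar X_{G_i})$ and

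$$\widehat w_g(t)=\frac1n\sum_{i:G_i=g}(Z_i-\iota t)e^{\iota t^TZ_i},\qquad 
\widehat K_N=\sum_g\int\text{Re}\{\widehat w_g(t)\widehat w_g(t)^*\}\phi(t)\,dt .$$

For the second, fit by maximum likelihood the multinomial logistic model $\pi_g(x)\propto\exp(a_g+c_g^Tx+x^TA_gx)$, with $A_g$ symmetric and the coefficients for $g=1$ set to zero. Put

$$\widehat K_Q=\sum_g(\widehat\Sigma^{1/2}\widehat A_g\widehat\Sigma^{1/2})^2 .$$

We measure lack of fit by a statistic of the type introduced by Bierens (1982),

$$\widehat R=\sum_g\int\Big|\frac1n\sum_i\{1(G_i=g)-\widehat\pi_g(X_i)\}\exp(\iota t^T\widehat\Sigma^{-1/2}X_i)\Big|^2\phi(t)\,dt .$$

Let $\widehat K=\widehat K_Q$ if the fit exists and $\widehat R\le n^{-1/2}$, and let $\widehat K=\widehat K_N$ otherwise. Define $\widehat{\mathcal C}$ as $\widehat\Sigma^{-1/2}$ times the span of the eigenvectors of $\widehat K$ with eigenvalues above $n^{-1/4}$.

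PROPOSITION 4. *For fixed linked populations with Lebesgue densities and finite fourth moments,*

$$\text{pr}\{\dim(\widehat{\mathcal C})=\dim(\mathcal C)\}\to1,\qquad \|P_{\widehat{\mathcal C}}-P_{\mathcal C}\|=O_p(n^{-1/2}).$$

*Under a nonsingular transformation $X\to AX+a$, the estimate becomes $A^{-T}\widehat{\mathcal C}$.*

## 4. Reductions that discard the sample mean

We return to the original condition (1).

PROPOSITION 5. (a) *Condition* (N) *implies (1) for every $n>p$.*

(b) *Suppose that the populations have finite second moments and that, on some nonempty open cone $\mathcal K$,*

$$\liminf_{\|x\|\to\infty,\ x\in\mathcal K}\|x\|^{-2}\log f_g(x)\ge0,\qquad g=1,\ldots,h. \tag{4}$$

*If a subspace $\mathcal S\ne\mathbb R^p$ satisfies (1) for infinitely many $n$, then $\Sigma_1=\cdots=\Sigma_h$.*

Condition (4) holds for multivariate $t$ and lognormal populations, and for the simulation model of §2·3 with $t$ or $\chi^2$ errors. For such populations with finite unequal covariance matrices, the central subspace in the sense of (1) is $\mathbb R^p$, however small $\mathcal M$ may be.

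The proposition also shows that (1) and (2) differ. Populations with independent gamma coordinates, common shapes and different scales satisfy (Q) with $d=0$, because the sample mean accounts for the differences in variance. They admit no proper reduction once the mean is discarded.

## 5. Discussion

For linked populations with densities, the normal covariance reducing model has exactly two extensions that preserve sufficiency given the sample mean. Each is semiparametric, and the subspace is estimable at the parametric rate without knowing which one applies. These results concern exact sufficiency. They do not affect the use of $\mathcal M$ as a description of the population covariance matrices, or the consistency of the Cook–Forzani estimator for it.

Three questions remain. We have not classified (1) for populations that violate (4). We do not know whether one sample size suffices in Theorem 1 for densities that are not analytic. Finally, the thresholds of §3 were chosen for consistency, and their finite-sample calibration has not been studied.

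## Appendix

### *Proofs*

The proof of Theorem 1 turns sufficiency into a property of exponential tilts, solves the resulting problem for $d\le1$, and then passes to general $d$ along lines. We may assume $d<p$.

Let $\mathcal P$ be the space of polynomials in $x$ of degree at most two, modulo constants. Let $\mathcal A\subset\mathcal P$ be spanned by the linear functions of $x$ and the quadratic functions of $u$. Let $\Theta\subset\mathcal P$ be the open convex set of polynomials with negative definite quadratic part.

A *weight* is a measurable $f\ge0$ with $0<\int e^\theta f<\infty$ for all $\theta\in\Theta$. Its $\theta$-tilt is the probability density proportional to $e^\theta f$. Each tilt has an entire moment generating function. Taking representatives $\theta$ with zero constant term, $L_f(\theta)=\log\int e^\theta f$ is analytic with positive definite Hessian. Its gradient lists the first and second moments of the tilt, and is a diffeomorphism of $\Theta$ onto an open set.

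For two weights $f_1,f_2$, call $(\theta_1,\theta_2)\in\Theta^2$ *matched* if the respective tilts have the same first and second moments. Call the weights *compatible* if $\theta_1-\theta_2\in\mathcal A$ for every matched pair. Conditions (Q) and (N) are applied to integrable weights after normalization.

We use Prokhorov's (1952) theorem in its multivariate form; see Bally & Caramellino (2016). If independent identically distributed vectors have a finite nonsingular covariance matrix and some partial sum has a density, then the standardized sums converge to the normal distribution in total variation.

PROPOSITION A1. *If $f_1$ and $f_2$ satisfy (2) for infinitely many $n$, then they are compatible.*

*Proof of Proposition A1.* Let $T(x)$ list a basis of $\mathcal P$ that begins with a basis of $\mathcal A$, and partition $Y=\sum_iT(X_i)$ accordingly as $(Y',Y'')$. Then $Y$ is equivalent to $(\bar X,S)$, and $Y'$ is equivalent to $(\bar X,\alpha^TS\alpha)$. For $n>p$ the vector $Y$ has a density. Under (2) the factorization theorem gives it the form $a_{g,n}(y')b_n(y)$.

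Take a matched pair, with coordinates $\theta_g=(\theta_g',\theta_g'')$ and common value $\tau$ of $E\{T(X)\}$. When the sample is drawn from the $g$th tilt, $n^{-1/2}(Y-n\tau)$ has a density of the form

$$\rho_{g,n}(y)=\tilde a_{g,n}(y')\,\tilde b_n(y)\exp(n^{1/2}\theta_g''^{\,T}y'').$$

By Prokhorov's theorem, along a subsequence of the given sample sizes, both densities converge almost everywhere to positive normal densities. Suppose $\theta_1''\ne\theta_2''$. By Fubini's theorem there are points of convergence $y,\tilde y$ with $y'=\tilde y'$ and $\delta=(\theta_1''-\theta_2'')^T(y''-\tilde y'')\ne0$. Then

$$\frac{\rho_{1,n}(y)\rho_{2,n}(\tilde y)}{\rho_{1,n}(\tilde y)\rho_{2,n}(y)}=\exp(n^{1/2}\delta)$$

has a finite positive limit, which is impossible. ∎

PROPOSITION A2. *Let $f_1,f_2$ be integrable weights.*

(a) *If they overlap, then a matched pair exists.*

(b) *Suppose that they are compatible and $d\ge2$. Choose linear coordinates $u=(t,w)$ with $t$ scalar. For almost every $w_0$ at which both sections $f_g(t,w_0,v)$ have positive integral, these sections are compatible, with $t$ in the role of $u$.*

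*Proof of Proposition A2.* We first note a stability property. Suppose that $L_{f_{g,\varepsilon}}\to L_{f_{g,0}}$ pointwise on $\Theta$ as $\varepsilon\to0$, and that $(\theta_1,\theta_2)$ is matched for the limiting weights, with moments $\tau$. The convex functions $L_{f_{g,\varepsilon}}(\theta)-\tau^T\theta$ converge locally uniformly to a strictly convex function minimized at $\theta_g$. For small $\varepsilon$ they therefore have critical points tending to $\theta_g$. Thus $(\theta_1,\theta_2)$ is a limit of matched pairs for $(f_{1,\varepsilon},f_{2,\varepsilon})$.

Now split $x=(y,w)$. Almost every $w_0$ is a Lebesgue point of both $L^1$-valued maps $w\mapsto f_g(\cdot,w)$. At such a point, for every $c>0$,

$$\int\|f_g(\cdot,w_0+\varepsilon w)-f_g(\cdot,w_0)\|_1\,e^{-c\|w\|^2}dw\to0 .$$

If both sections are nonzero, the stability property therefore applies to

$$f_{g,\varepsilon}(y,w)=f_g(y,w_0+\varepsilon w),\qquad f_{g,0}(y,w)=f_g(y,w_0).$$

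For (a), take $w=x$ and a point where both weights are positive. The limits are constants, for which every pair $(\theta,\theta)$ is matched. Hence the rescaled weights have a matched pair, and so do the original ones.

For (b), take $y=(t,v)$. The change of variables preserves $\mathcal A$, so the rescaled weights are compatible. Since $\mathcal A$ is closed, their limits are compatible. If $(\theta_1,\theta_2)$ is matched for the sections, then $(\theta_1-\|w\|^2,\theta_2-\|w\|^2)$ is matched for the limits. Hence $\theta_1-\theta_2\in\mathcal A$. ∎

The next proposition is the main step.

PROPOSITION A3. *If $d\le1$, then overlapping compatible integrable weights satisfy* (Q) *or* (N).

*Proof of Proposition A3.* By Proposition A2(a), the matched pairs form a nonempty smooth manifold, on which either $\theta_1$ or $\theta_2$ is a coordinate ranging over an open set. At a matched pair let $E_g$ denote expectation under the $g$th tilt, and put $\Delta=E_2-E_1$. Then $\Delta$ annihilates polynomials of degree at most two.

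*Step 1: null directions.* A velocity $(q_1,q_2)\in\mathcal P^2$ is tangent to the manifold exactly when $C_1q_1=C_2q_2$, where $C_gq=\text{cov}_g(q,\cdot)\in\mathcal P^*$. Compatibility gives $q_2-q_1\in\mathcal A$.

Call $k\in\mathcal P$ *null* if $(k,k)$ is tangent, or equivalently if $\Delta(kq)=0$ for all $q\in\mathcal P$. The symmetric map $C_2^{-1}-C_1^{-1}$ has range in $\mathcal A$, so it vanishes on the annihilator of $\mathcal A$. Consequently every $k$ that is uncorrelated with $\mathcal A$ under $E_1$ is null.

Let $\psi(x)$ be a polynomial times the exponential of a linear function, with coefficients depending smoothly on the matched pair. If $\Delta(\psi)=0$ on an open set of pairs, differentiation along $(q_1,q_2)$ gives

$$\text{cov}_2(\psi,q_2)-\text{cov}_1(\psi,q_1)+\Delta(\dot\psi)=0. \tag{A1}$$

Along a null direction $k$ this becomes

$$\Delta(\psi k)+\Delta(\dot\psi)=0. \tag{A2}$$

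Suppose next that $z$ is a vector of linear functions and that $(\theta_1+c^Tz,\theta_2+c^Tz)$ is matched for all small $c$. The two functions $\log E_g(e^{c^Tz})$ then have equal gradients and so agree, as in the determination of a natural exponential family by its variance function (Morris, 1982). Matching of the other moments and analytic continuation give

$$\Delta(qe^{c^Tz})=0 \tag{A3}$$

for every polynomial $q$ of degree at most two and every complex $c$.

*Step 2: the case (Q).* Suppose that $\Delta$ annihilates cubics at every matched pair. Then all linear functions are null, so (A3) holds with $z=x$. The two tilts coincide, and $\theta_1-\theta_2\in\mathcal A$ gives (Q).

This always happens when $d=0$. In that case $x_ix_j$ differs from a null polynomial by an affine function, so $\Delta(x_ix_jx_l)=0$. From now on let $d=1$, and work on a nonempty open set of pairs at which $\Delta$ does not annihilate all cubics.

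*Step 3: the residual vector.* Regress $uv_i$ on $\mathcal A$ under $E_1$, with an intercept, and let $b_i$ be the coefficient of $u^2$. The vector $b$ depends smoothly on the pair. Put $z=v-bu$. The residuals of $uv_i$ and of $z_iz_j$ from regression on $\mathcal A$ are null, and have the forms

$$k_i=uz_i-l_i,\qquad k_{ij}=z_iz_j-c_{ij}u^2-l_{ij},$$

with $l_i$ and $l_{ij}$ affine. It follows in turn that

$$\Delta(u^2z_i)=\Delta(uk_i)=0,\qquad \Delta(uz_iz_j)=\Delta(z_jk_i)=0,$$
$$\Delta(z_iz_jz_l)=\Delta(z_lk_{ij})+c_{ij}\Delta(u^2z_l)=0 .$$

Thus every $z_i$ is null and $\Delta(u^3)\ne0$. Moreover,

$$\Delta(u^2z_iz_j)=\Delta(k_i\cdot uz_j)+\Delta(z_j\cdot ul_i)=0 .$$

Apply (A2) with $\psi=u^2z_i$ and $k=z_j$. It gives $\dot b_i\Delta(u^3)=0$. Hence, for each fixed $c$, the vector $b$ is constant along the integral curves of the null vector field $c^Tz$. These curves are therefore the segments $(\theta_1+sc^Tz,\theta_2+sc^Tz)$, and (A3) holds for this $z$ at every pair in our open set. In particular, $z$ has the same distribution under both tilts.

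*Step 4: a normal signed measure.* Put $M(c)=\Delta(u^3e^{c^Tz})$. Write $l_i$ as $\beta_iu$ plus an affine function of $z$. Apply (A2) with $\psi=u^2e^{c^Tz}$ and $k=k_i$. Terms of degree at most two in $u$ vanish, by (A3) and its derivatives in $c$. What remains is

$$\partial M/\partial c_i=(\beta_i+c^T\dot b)M,$$

where $\dot b$ is the derivative of $b$ along $k_i$. Since $M(0)\ne0$,

$$M(c)=M(0)\exp(\beta^Tc+c^T\Gamma c/2) \tag{A4}$$

for a real symmetric matrix $\Gamma$.

On imaginary arguments $M$ is the Fourier transform of the absolutely continuous signed measure $F\mapsto\Delta\{u^31(z\in F)\}$. The Riemann–Lebesgue lemma gives $\Gamma>0$. This measure is thus a nonzero multiple of $N(\beta,\Gamma)$. It is dominated by the common distribution of $z$, so $z$ has a density that is positive almost everywhere on $\mathbb R^{p-1}$.

*Step 5: conditional moments.* Apply (A1) with $\psi=e^{c^Tz}$ and any tangent velocity. By (A3), $\Delta(\dot\psi)=0$ and $\text{cov}_1(\psi,q_1)=\text{cov}_2(\psi,q_1)$. Hence $\text{cov}_2(e^{c^Tz},q_2-q_1)=0$ for all $c$. In other words, $E_2(q_2-q_1\mid z)$ is constant.

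Because $\Delta(u^2)=0$ and $\Delta(u^3)\ne0$, no nonzero element of $\text{span}(u,u^2)$ is null. As $q_1$ ranges over this span, the differences $q_2-q_1$ therefore fill a two-dimensional subspace of

$$\mathcal A=\text{span}(u,u^2)\oplus\text{span}(z_1,\ldots,z_{p-1}).$$

This subspace contains no nonzero linear function of $z$, because the conditional mean of such a function is not constant. It therefore projects onto $\text{span}(u,u^2)$. It follows that $E_2(u\mid z)$ and $E_2(u^2\mid z)$ are affine in $z$.

By Step 4, the inequality $E_2(u\mid z)^2\le E_2(u^2\mid z)$ holds almost everywhere on $\mathbb R^{p-1}$. Both affine functions must then be constant. By (A3) the same is true under $E_1$.

*Step 6: independence.* Fix $g$ and move along the matched pairs whose $g$th component is $\theta_g+su$. Step 5 applies at each of them, so $\text{cov}_g(u,z)=0$ throughout. Differentiating,

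$$E_g\{(u-E_gu)^2(z-E_gz)\}-\dot b\,\text{var}_g(u)=0 .$$

The first term vanishes by Step 5, so $z$ does not change along the path. The derivative of $E_g(e^{c^Tz})$ along the path is then $\text{cov}_g(u,e^{c^Tz})=0$. At the initial pair this says that

$$E_g(e^{su+c^Tz})=E_g(e^{su})E_g(e^{c^Tz})$$

for small $s$. Thus $u$ and $z$ are independent under both tilts.

Now $M(c)=\Delta(u^3)E_g(e^{c^Tz})$, and (A4) shows that $z\sim N(\beta,\Gamma)$. Hence $f_g$ is a function of $u$ times

$$\exp\{-\theta_g(x)-(z-\beta)^T\Gamma^{-1}(z-\beta)/2\}.$$

Since $\theta_1-\theta_2\in\mathcal A$, the coefficients of $uv_i$ and $v_iv_j$ in the exponent do not depend on $g$. Integrability makes the quadratic part in $v$ negative definite. This is (N). ∎

To combine the conclusions on different lines we need a measure-theoretic fact. "Almost every line" in $\mathbb R^d$ means almost every translate of almost every direction, or equivalently the line through almost every pair of points. By Fubini's theorem, for each direction, almost every point of a measurable set lies on a line in that direction meeting the set in positive length. Being polynomial along a line is a measurable condition on the line, since it can be expressed by divided differences.

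PROPOSITION A4. *Let $\eta$ be a measurable real function on a measurable set $D\subseteq\mathbb R^d$, $d\ge2$, and let $r\ge0$ be an integer. Consider the lines that meet $D$ in positive length and on which $\eta$ agrees almost everywhere with a polynomial of degree at most $r$. There is a countable family of polynomials on $\mathbb R^d$, of degree at most $r$, such that on almost every such line $\eta$ agrees almost everywhere with a member of the family.*

*Proof of Proposition A4.* Take all polynomials of degree at most $r$ that agree with $\eta$ on a set of positive measure. These sets are essentially disjoint, so the family is countable.

Suppose that the exceptional lines have positive measure. Call a point $u\in D$ and a direction $e$ a good pair if their line is exceptional and $\eta(u)$ equals the value of that line's polynomial. Good pairs have positive measure. By Fubini's theorem there are linearly independent directions $e_1,\ldots,e_d$ and a set $F$ of positive measure with two properties: each $u\in F$ is good with every $e_i$, and each $u\in F$ is good with a set of directions of positive measure. Use the $e_i$ as coordinate axes.

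Choose a cube in which $F$ has relative measure above $1-(r+2)^{-d}$, and draw $r+2$ independent uniform values for each coordinate. With positive probability the resulting grid lies in $F$. We may therefore fix distinct values for the first $r+1$ draws in each coordinate so that the set $F'\subseteq F$ of points completing a grid in $F$ has positive measure. Lagrange interpolation, one coordinate at a time, shows that $\eta$ equals on $F'$ the polynomial $P$ that interpolates it on the fixed grid.

For almost every good pair $(u,e)$ with $u\in F'$, the line meets $F'$ in positive length. The restriction of $P$ to that line is then the line's polynomial. Thus $(e^T\nabla)^{r+1}P(u)$ vanishes on a set of pairs of positive measure, and hence identically. So $P$ has degree at most $r$, belongs to the family, and agrees with $\eta$ on an exceptional line. This is a contradiction. ∎

*Proof of Theorem 1.* We first show that (iii) implies (i). Under (Q), the likelihood ratios of the whole sample are functions of $(\bar X,\alpha^TS\alpha)$, which gives (2).

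Under (N), write $V_i=\nu_g+BU_i+e_i$. Given the $U_i$, the mean $\bar e$ is independent of the centred errors. By orthogonal invariance, the joint conditional distribution of the centred sums of products $S_{Ue}$ and $S_{ee}$ depends on the $U_i$ only through $S_{UU}=\alpha^TS\alpha$. The matrix $S$ is a function of $(S_{UU},S_{Ue},S_{ee})$ that does not involve $g$, and $\bar X$ is a function of the $U_i$ and $\bar e$. Both (2) and (1) follow.

Clearly (i) implies (ii). Assume (ii), and consider first two overlapping populations. They are compatible by Proposition A1, and Proposition A3 covers $d\le1$.

Let $d\ge2$. Write $\rho_g(u)=\int f_g(u,v)\,dv$, and put

$$D_g=\{\rho_g>0\},\qquad D=D_1\cup D_2,\qquad O=\Big\{u:\int\min(f_1,f_2)\,dv>0\Big\}.$$

The set $O$ has positive measure. Relations between sets are understood up to null sets. By Propositions A2(b) and A3, on almost every line that meets $O$ in positive length, the sections satisfy (Q) or (N).

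In either case $f_2(u,v)$ is proportional, as a function of $v$, to $f_1(u,v)e^{c^Tv}$ at almost all points of the line in $D_1\cap D_2$, with one $c$ for the whole line. Each such point determines $c$. Considering the line through almost every pair in $O\times(D_1\cap D_2)$, we find that $c$ is constant and $O=D_1\cap D_2$.

Multiply $f_1$ by $\exp(-\|v\|^2)$ and $f_2$ by $\exp(-\|v\|^2-c^Tv)$. This does not affect the truth of (Q) or (N), globally or on a line. The two conditional distributions of $V$ now agree on $O$. They define a single distribution $K_u$ for $u\in D$, with finite moments. Put $\eta=\log(\rho_2/\rho_1)$ on $O$, using the new marginals.

On a line satisfying (Q), the sets $D$ and $O$ coincide and $\eta$ is a polynomial of degree at most two. On a line satisfying (N), $K_u$ is normal throughout $D$, with affine mean and constant covariance matrix.

Call a set of positive measure a *Q-class* if it has the form $\{u\in O:\eta(u)=P(u)\}$ with $P$ a polynomial of degree at most two. Call it an *N-class* if it has the form $\{u\in D:K_u=N(\nu+Bu,\Omega)\}$. Distinct classes of the same kind are disjoint.

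Apply Proposition A4 to $\eta$ with $r=2$, to the entries of the mean of $K_u$ with $r=1$, and to the entries of its covariance matrix with $r=0$. Only countably many combinations of polynomials occur. Those whose agreement sets are null account for a null set of lines. Hence, on almost every line meeting $O$ in positive length, the part lying in $D$ is contained in one class. It follows that

$$\text{almost every pair in } O\times D \text{ lies in a common class.} \tag{A5}$$

If an N-class covers $D$, then (N) holds. Suppose that none does. Then none covers $O$, because a point of $D$ outside such a class would lie in no Q-class, contrary to (A5). We can thus split $O$ into two sets of positive measure such that no N-class meets both. By (A5), almost every pair with one point in each set shares a Q-class. Hence one Q-class covers $O$.

Finally, almost every point of $D\setminus O$ would have to share its N-class with almost all of $O$. So $D=O$, and (Q) holds.

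For $h$ linked populations, if every overlapping pair satisfies (Q), then (Q) holds for the family. Otherwise some population has a regression of the form (N), and this population determines $B$ and $\Omega$. Either alternative passes such a regression, with the same $B$ and $\Omega$, to any overlapping population. Hence (N) holds for the family. ∎

*Proof of Proposition 1.* Up to a factor free of $g$, the density of $(\bar X,S)$ at $(m,Z^TZ)$ is

$$F_g=\text{ave}_H\prod_{i=1}^nf_g\{m+(HZ)_i\}.$$

Here $Z\in\mathbb R^{n\times p}$ has centred columns, $(HZ)_i$ is the $i$th row of $HZ$, and $H$ ranges over the orthogonal matrices fixing $(1,\ldots,1)^T$. By (2) and continuity, $F_g/F_1$ depends on $Z$ only through $\alpha^TZ^TZ\alpha$, even when $Z$ has rank one.

Take $Z^TZ=xx^T$. The rows of $HZ$ are $o_ix^T$, where $o$ is uniform on the centred unit vectors. Let $\ell_g=\log f_g$, and let $\ell_g^{(j)}$ be its $j$th derivative at $m$ in direction $x$. Taylor expansion gives

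$$\log F_g=n\ell_g(m)+\tfrac12\ell_g^{(2)}+\kappa_4\ell_g^{(4)}+\kappa_6\ell_g^{(6)}+\kappa(\ell_g^{(3)})^2+O(\|x\|^8).$$

The constants depend only on $n$, and $\kappa=E(\sum_io_i^3)^2/72>0$ because $n\ge3$.

Put $\delta_g=\ell_g-\ell_1$. The terms of degree two show that $\delta_g$ is a function of $u$ plus a linear function. The terms of degree six then show that $\delta_g^{(3)}(2\ell_1^{(3)}+\delta_g^{(3)})$ depends on $x$ only through $\alpha^Tx$.

If every $\delta_g$ is quadratic, then (Q) holds. Otherwise some $\delta_g^{(3)}$ is a nonzero form in $\alpha^Tx$ for an open set of $m$. On that set $\ell_1^{(3)}$ depends only on $\alpha^Tx$, and by analyticity this holds for all $m$. Thus the gradient of $\ell_1$ in $v$ is affine, which gives (N). ∎

*Proof of Corollary 1.* (a) Condition (N) is unaffected by translations, so it is sufficient. Conversely, small translations keep the populations linked. If (N) failed, then (Q) would hold for every small translation of $f_2$. Thus $f_2(x-a)$ would equal $f_2(x)$ times the exponential of a quadratic for all small $a$, and by iteration for all $a$.

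Then $f_2>0$ almost everywhere and all fourth differences of $\log f_2$ vanish. A measurable function with this property is a polynomial of degree at most three, and integrability excludes degree three. So $f_2$ is normal, in which case (Q) implies (N), a contradiction.

(b) Sufficiency follows as in the first part of the proof of Theorem 1. Conversely, the stated property implies (2), and hence (Q) or (N). Under (Q) the likelihood ratio of $(\bar X,S)$ is $\exp(nc_g^T\bar X)$ times a function of the reduced statistic, which forces $c_g\in\mathcal S$. Under (N), $\bar V-B\bar U\sim N(\nu_g,\Omega/n)$ independently of the reduced statistic, which forces the $\nu_g$ to agree. ∎

*Proof of Proposition 2.* Under (N), differentiation in $v$ gives (3) for every $b\in\mathcal S^\perp$. Conversely, if $\mathcal N\subseteq\mathcal S$, then

$$\nabla_vf_g=(\xi_g-\Lambda_1u-\Lambda_2v)f_g$$

for vectors $\xi_g$ and matrices $\Lambda_1,\Lambda_2$ free of $g$. Equality of mixed derivatives makes $\Lambda_2$ symmetric. The product $f_g\exp(-\xi_g^Tv+v^T\Lambda_1u+v^T\Lambda_2v/2)$ has zero gradient in $v$, and so is a function of $u$. Integrability gives $\Lambda_2>0$. Thus (N) holds if and only if $\mathcal N\subseteq\mathcal S$.

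Condition (Q) holds if and only if the family is quadratic and $\mathcal Q\subseteq\mathcal S$. In a quadratic family, comparing (3) for populations $g$ and $1$ gives $A_gb=0$ for $b\in\mathcal N^\perp$. Hence $\mathcal Q\subseteq\mathcal N$. The result now follows from Theorem 1. ∎

*Proof of Proposition 3.* Let $\mu_g$ be the mean of population $g$. Integrating (3) against $1$ and against $x-\mu_g$ gives

$$\gamma_g=\lambda^T\mu_g,\qquad \lambda=\Sigma_g^{-1}b. \tag{A6}$$

Thus $b\in\mathcal N^\perp$ exactly when $b$ lies in every $\mathcal N_g^\perp$ and $\Sigma_g^{-1}b$ is free of $g$. The last condition says that $b\in\mathcal M^\perp$. Take orthogonal complements and apply Proposition 2. ∎

*Proof of Proposition 4.* The expected logistic log likelihood is finite and has a negative definite Hessian. Along any ray in the parameter space, two overlapping populations have different quadratic scores, because the populations are linked. These scores differ almost everywhere on the overlap, so the expected log likelihood tends to $-\infty$ along the ray. It therefore has a unique maximizer, whether or not the model is correct.

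An M-estimator with concave criterion, a unique population maximizer, nonsingular Hessian and locally square integrable score is root-$n$ consistent (Niemiro, 1992). Finite fourth moments supply the last condition here. They also make $\widehat\Sigma$ root-$n$ consistent for $\Sigma=E(\Sigma_G)$.

With parameters fixed at their limits, the averages defining $\widehat w_g$ and $\widehat R$ are means of independent square integrable elements of $L^2(\phi)$. Their errors are $O_p(n^{-1/2})$. The summands are locally Lipschitz in the parameters, with constants bounded by a multiple of $(1+\|t\|^2)(1+\|X_i\|^2)$. Hence $\widehat K_N$, $\widehat K_Q$ and $\widehat R^{1/2}$ are within $O_p(n^{-1/2})$ of their population versions $K_N$, $K_Q$ and $R^{1/2}$.

By uniqueness of Fourier transforms, $R=0$ exactly when the logistic model is correct, that is, when the family is quadratic. The rule therefore selects the right case with probability tending to one. In the quadratic case, $\text{span}(K_Q)=\Sigma^{1/2}\mathcal Q$.

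Also by Fourier uniqueness, $K_Na=0$ exactly when $b=\Sigma^{1/2}a$ satisfies

$$b^T\nabla f_g=-b^T\Sigma^{-1}(x-\mu_g)f_g,\qquad g=1,\ldots,h.$$

Averaging $\Sigma_g\lambda=b$ in (A6) shows that this is equivalent to (3). Thus $\text{span}(K_N)=\Sigma^{1/2}\mathcal N$. Standard eigenvalue and eigenspace perturbation bounds give both convergence statements.

An affine change of $X$ leaves $\widehat R$ unchanged and conjugates both matrices by the orthogonal matrix $(A\widehat\Sigma A^T)^{-1/2}A\widehat\Sigma^{1/2}$. This gives equivariance. ∎

*Proof of Proposition 5.* Part (a) was shown in the proof of Theorem 1. In (b) the case $d=0$ follows on taking expectations, so let $d\ge1$. We may assume $0\notin\mathcal K$.

The vectors $b\notin\mathcal S$ whose orthogonal hyperplane $b^\perp$ meets $\mathcal K$ form a nonempty open set. It suffices to show that $b^T\Sigma_gb$ is free of $g$ for each of them. Suppose instead, after relabelling, that $b^T\Sigma_1b<c<b^T\Sigma_2b$, and let $J_n$ be the event $b^TSb<nc$.

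The sample variance of $b^TX$ is a U-statistic with a nonnegative kernel. Truncate the kernel so that its mean in population 2 still exceeds $c$. Hoeffding's (1963) exponential inequality for bounded U-statistics then gives, for some $\varepsilon>0$ and all large $n$,

$$\text{pr}_2(J_n)\le e^{-\varepsilon n}. \tag{A7}$$

Since $b\notin\mathcal S$, $\alpha^T$ maps $b^\perp$ onto $\mathbb R^d$. Choose $x_1,\ldots,x_d\in b^\perp\cap\mathcal K$ with linearly independent images. The map

$$\Phi(y_1,\ldots,y_d)=\sum_i\alpha^Ty_iy_i^T\alpha$$

into the symmetric matrices is a submersion near $x=(x_1,\ldots,x_d)$, even when restricted to $(b^\perp)^d$. For large $s$ we can therefore solve $\Phi(y)=\Phi(x)-s^{-2}\alpha^T\Sigma_g\alpha$ near $x$ in $(b^\perp)^d$. Multiplying the solutions by $s$ gives regular points $y^{(g)}\in(b^\perp\cap\mathcal K)^d$ of $\Phi$ and a single matrix $W_0$ with

$$\alpha^T\Sigma_g\alpha+\Phi(y^{(g)})=W_0,\qquad g=1,2 .$$

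In population $g$, with probability tending to one, the mean and covariance matrix of the first $n-d$ observations are within some $\varepsilon_n\to0$ of $\mu_g$ and $\Sigma_g$. Condition on such observations. Write the last $d$ observations as $n^{1/2}y_i$, and restrict $y$ to a small closed ball about $y^{(g)}$ in $\mathcal K^d$. By (4), the density of $y$ on this ball is at least $e^{-o(n)}$. Also

$$S/n=\Sigma_g+\sum_iy_iy_i^T+o(1),$$

where the remainder and its first derivatives in $y$ tend to zero uniformly. By the implicit function theorem, the image of Lebesgue measure on the ball under $y\mapsto\alpha^TS\alpha/n$ has a density bounded below on a fixed bounded neighbourhood $\mathcal W$ of $W_0$. For $g=1$ the event $J_n$ occurs throughout the ball, if the ball is small enough and $n$ is large.

Let $\rho_{g,n}$ be the density of $\alpha^TS\alpha/n$. For those $n$ at which (1) holds, let $\zeta_n$ be the common conditional probability of $J_n$ given this matrix. We have shown that, almost everywhere on $\mathcal W$,

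$$\zeta_n\rho_{1,n}\ge e^{-o(n)},\qquad \rho_{2,n}\ge e^{-o(n)} .$$

Since $\rho_{1,n}$ integrates to one, it is at most $2/\text{vol}(\mathcal W)$ on at least half of $\mathcal W$. On that part $\zeta_n\ge e^{-o(n)}$. Therefore $\text{pr}_2(J_n)=\int\zeta_n\rho_{2,n}\ge e^{-o(n)}$, contradicting (A7). ∎
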